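\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\newcommand{\order}{{\rm O}}
\newcommand{\lca}{{\rm lca}}
\newcommand{\real}{{\mathbb R}}
\newcommand{\zahl}{{\mathbb Z}}
\newcommand{\natu}{{\mathbb N}}
\newcommand{\calP}{{\mathcal P}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title[Admissible Max-Type Objective Functions]{A Short Proof of the
Characterization of Admissible Max-Type Objective Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An objective function for hierarchical clustering is admissible if, on each
similarity matrix generated by a tree, it is minimized by the generating trees
and by no others. Cohen-Addad et al.~[J.~ACM 2019] determined the admissible
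functions of sum type. Ando and Tsukuba~[arXiv 2026] did the same for max type,
using an induction that compares four trees.

We give a short direct proof of the theorem of Ando and Tsukuba. Thresholding
the similarities expresses the value of any tree as a constant plus one term for
each internal node, and both directions of the theorem are read off from this
formula. The proof needs no induction on the data set. It also covers scaling
functions with negative values, which the theorem allows but the original
argument does not handle.
\end{abstract}
\maketitle

\section{Introduction}

A hierarchical clustering of a finite set $X$ is described by a \emph{cluster
tree}, that is, a rooted binary tree $T$ with leaf set $X$. Its quality is judged
against a \emph{similarity matrix}, a symmetric function
$M\colon X\times X\to\real_+$. We write $V^\circ$ for the set of internal nodes of
$T$, $v_+$ and $v_-$ for the children of $v\in V^\circ$, and $\lca_T(x,y)$ for the
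lowest common ancestor of $x$ and $y$. The set $L_v$ of leaves of the subtree
rooted at $v$ is a \emph{cluster} of $T$. The symbols $\natu$, $\zahl_+$ and
$\real_+$ stand for the positive integers, the nonnegative integers and the
nonnegative reals.

Dasgupta~\cite{Dasgupta} proposed choosing $T$ by minimizing an objective
function, and Cohen-Addad et al.~\cite{CKMM} asked which objective functions
recover the correct tree when there is one. They call $T$ a \emph{generating
tree} of $M$ if there is a weight function $h\colon V^\circ\to\real_+$,
nondecreasing along each path away from the root, with
\[
M(x,y)=h(\lca_T(x,y))\qquad(x,y\in X,\ x\neq y).
\]
An objective function is \emph{admissible} if, for each $M$ that has a generating
tree, the set of its minimizers equals the set of generating trees of $M$.

Cohen-Addad et al.\ answered their question for \emph{sum-type} functions, which
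charge each node for the total similarity between its two child clusters. Ando
and Tsukuba~\cite{AT} replaced the total by the maximum. A \emph{max-type}
objective function has the form
\begin{align}\label{eq:Gamma}
\Gamma(T)=\sum_{v\in V^\circ}K(v)\,g(|L_{v_+}|,|L_{v_-}|),\qquad
K(v)=\max_{x\in L_{v_+},\,y\in L_{v_-}}M(x,y),
\end{align}
where the \emph{scaling function} $g\colon\natu\times\natu\to\real$ is symmetric.
Their main theorem \cite[Theorem~3.1]{AT} determines all $g$ for which $\Gamma$ is
admissible. Their proof, the only earlier one we know, is an induction on $|X|$.
It intersects the root splits of a generating tree and an arbitrary tree, and
builds two further trees from the four pieces with the help of the representation
theorem for ultrametrics. It then compares the four trees using a functional
identity for $g$, and finally traces the case of equality back through these
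comparisons.

In this paper, we derive the theorem from one formula
(Lemma~\ref{lem:formula}). Each threshold $t$ partitions $X$ into blocks within
which all similarities exceed $t$. Restricting a tree to these blocks gives a
cost that does not depend on the tree, and the remaining cost can be examined one
node at a time. The inequality in the theorem turns out to say that a node pays
extra when it splits a block while its cluster also meets another block.

The ingredients have precedents. The closest is Dasgupta's proof that optimal
trees separate connected components first \cite[Lemma~2]{Dasgupta}, which
restricts a tree to two disconnected parts and compares costs split by split.
Describing an ultrametric by its threshold partitions is
classical~\cite{Johnson}, and costs are decomposed into levels
in~\cite{AC,CC}. For Dasgupta's function, Wang and Wang~\cite{WW} obtain a
tree-independent lower bound, attained by generating trees, by summing over
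triples of points.

Section~\ref{sec:max} proves the theorem and applies it to quadratic scaling
functions, and Section~\ref{sec:conclusion} contains closing comments. The
appendix, on which nothing else depends, gives condensed proofs of the sum-type
results of~\cite{AT}.

\section{Characterization of Admissible Max-Type Objective Functions}
\label{sec:max}

Throughout this section, $\Gamma$ is given by~\eqref{eq:Gamma}, and we put
$g(a,b)=0$ whenever $a=0$ or $b=0$. Nothing is assumed about the sign of $g$.

\subsection{Arbitrary Scaling Functions}

\begin{theorem}[Ando and Tsukuba~\cite{AT}]\label{theo:main}
The following two conditions together are necessary and sufficient for $\Gamma$
to be admissible for every finite set $X$.
\begin{enumerate}[{\rm (i)}]
\item For each finite set $X$, all cluster trees on $X$ have the same value when
$M(x,y)=1$ for all $x\neq y$.
\item If $a,b,c,d\in\zahl_+$ and at most one of them is zero, then
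\[
g(a+c,b+d)>g(a,b)+g(c,d).
\]
\end{enumerate}
\end{theorem}

In~\cite{AT}, the hypothesis of~(ii) is written in the equivalent form that all
six pairwise sums of $a,b,c,d$ are positive.

We begin with two consequences of the definition of a generating tree. First, $T$
is a generating tree of $M$ if and only if
\begin{align}\label{eq:generating}
M(x,y)\geq K(v)\quad\text{for all $v\in V^\circ$ and all distinct $x,y\in L_v$.}
\end{align}
Indeed, the weight function of a generating tree must be $K$, and its
monotonicity gives~\eqref{eq:generating}. Conversely, \eqref{eq:generating} gives
$M(x,y)=K(v)$ when $\lca_T(x,y)=v$, and $K(w)\geq K(v)$ for each internal child
$w$ of $v$, so we may take $h=K$.

Second, if $M$ has a generating tree and $t\geq0$, then ``$x=y$ or $M(x,y)>t$'' is
an equivalence relation. To see this, take distinct $x,y,z$. In the generating
tree, the higher of $\lca(x,y)$ and $\lca(y,z)$ is a common ancestor of $x$ and
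$z$, so $M(x,z)\geq\min\{M(x,y),M(y,z)\}$. Let $\calP_t$ be the resulting
partition of $X$ into \emph{blocks}. It depends only on $M$ and $t$.

For an internal node $v$ of an arbitrary cluster tree and for $S\subseteq X$,
define
\[
g_v(S)=g(|S\cap L_{v_+}|,|S\cap L_{v_-}|),\qquad
\delta_v(t)=g_v(X)-\sum_{S\in\calP_t}g_v(S).
\]
Note that $\delta_v(t)=0$ if $L_v$ lies in a single block of $\calP_t$. The
partition $\calP_t$ changes only at the values of $M$, so the integrals below are
finite sums.

\begin{lemma}\label{lem:formula}
Suppose that {\rm(i)} holds and that $M$ has a generating tree. Then there is a
number $\beta$ such that every cluster tree $T$ on $X$ satisfies
\begin{align}\label{eq:formula}
\Gamma(T)=\beta+\sum_{v\in V^\circ}\int_0^{K(v)}\delta_v(t)\,dt.
\end{align}
Moreover, every generating tree of $M$ has value $\beta$.
\end{lemma}

\begin{proof}
Let $F(k)$ be the common value in~(i) for a set of $k$ points, so that $F(1)=0$.
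Given a nonempty $S\subseteq X$, delete from $T$ all nodes whose clusters miss $S$
and suppress the nodes left with one child. This yields a cluster tree on $S$
whose internal nodes are those $v$ for which $S$ meets both $L_{v_+}$ and
$L_{v_-}$. Every other $v\in V^\circ$ has $g_v(S)=0$. Applying~(i) to this tree,
we get
\[
\sum_{v\in V^\circ}g_v(S)=F(|S|).
\]
If $t\geq K(v)$, then no block $S\in\calP_t$ meets both $L_{v_+}$ and $L_{v_-}$,
so $g_v(S)=0$ for every block. Hence
\[
\sum_{v\in V^\circ}\int_0^{K(v)}\sum_{S\in\calP_t}g_v(S)\,dt
=\int_0^\infty\sum_{S\in\calP_t}\sum_{v\in V^\circ}g_v(S)\,dt
=\int_0^\infty\sum_{S\in\calP_t}F(|S|)\,dt.
\]
The right-hand side does not depend on $T$; call it $\beta$. Subtracting this
equation from $\Gamma(T)=\sum_{v}\int_0^{K(v)}g_v(X)\,dt$
gives~\eqref{eq:formula}.

If $T$ is a generating tree and $0\leq t<K(v)$, then $L_v$ lies in a single block
of $\calP_t$ by~\eqref{eq:generating}. Thus all integrals in~\eqref{eq:formula}
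vanish.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
{[The ``only if'' part:]} When all similarities equal $1$, every cluster tree is
generating and therefore optimal. This gives~(i).

For~(ii), let $X$ be the union of disjoint sets $A,B,C,D$ of sizes $a,b,c,d$. Let
$M$ be $1$ within $A\cup B$ and within $C\cup D$, and $0$ between these two sets.
Any tree whose root separates the two sets generates $M$, and
$\calP_t=\{A\cup B,C\cup D\}$ for $0\leq t<1$.

Choose a tree $T$ whose root $r$ separates $A\cup C$ from $B\cup D$ and in which
each nonempty set among $A,B,C,D$ is a cluster. Since at most one of the four sets
is empty, $r$ separates a pair of similarity $1$ (in $A\times B$ or $C\times D$)
and a pair of similarity $0$ (in $A\times D$ or $C\times B$). So $K(r)=1$, and $T$
is not generating. Any other internal node $v$ either has its cluster inside one
of the four sets, or separates $A$ from $C$ or $B$ from $D$ and has $K(v)=0$. In
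both cases it contributes nothing to the sum in~\eqref{eq:formula}. Admissibility
and Lemma~\ref{lem:formula} now give
\[
0<\Gamma(T)-\beta=\int_0^1\delta_r(t)\,dt=g(a+c,b+d)-g(a,b)-g(c,d).
\]

\noindent[The ``if'' part:] Let $M$ have a generating tree, and let $T$ be any
cluster tree. Fix $v\in V^\circ$ and $0\leq t<K(v)$. List the blocks of $\calP_t$
that meet $L_v$ as $S_1,\dots,S_k$. Since $t<K(v)$, we may take $S_1$ to meet both
$L_{v_+}$ and $L_{v_-}$. For $2\leq j\leq k$, the set $S_1\cup\dots\cup S_{j-1}$
then meets both of these clusters and $S_j$ meets at least one, so~(ii) gives
\[
g_v(S_1\cup\dots\cup S_j)>g_v(S_1\cup\dots\cup S_{j-1})+g_v(S_j).
\]
Adding these inequalities and using $g_v(S_1\cup\dots\cup S_k)=g_v(X)$, we find
that $\delta_v(t)>0$ if $k\geq2$. If $k=1$, then $\delta_v(t)=0$. In particular,
every integrand in~\eqref{eq:formula} is nonnegative.

If $T$ is not generating, then by~\eqref{eq:generating} some $L_v$ contains
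distinct $x,y$ with $M(x,y)<K(v)$. For $M(x,y)\leq t<K(v)$, these two points lie in
different blocks, so $\delta_v(t)>0$. Hence $\Gamma(T)>\beta$. Since all
generating trees have value $\beta$, they are exactly the minimizers.
\end{proof}

\subsection{Quadratic Scaling Functions}

We now specialize to polynomials. The calculation follows that of
\cite[Theorem~3.4]{AT}, except that we keep the constant term, which is tacitly
taken to be zero there.

\begin{corollary}\label{cor:quadratic}
Let $g$ be given on $\natu\times\natu$ by a symmetric polynomial of degree at most
two. Then $\Gamma$ is admissible for every finite set $X$ if and only if
\[
g(a,b)=\lambda ab+\kappa\qquad(a,b\in\natu)
\]
with $\lambda>0$ and $\kappa<2\lambda$.
\end{corollary}

\begin{proof}
Write $g(a,b)=\alpha(a+b)^2+\mu(a+b)+\lambda ab+\kappa$. Condition~(i) for trees
with four and five leaves gives
\begin{align}\label{eq:small}
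g(3,1)+g(2,1)=g(2,2)+g(1,1),\qquad g(4,1)+g(2,2)=g(3,2)+g(2,1).
\end{align}
These equations read $5\alpha+\mu=7\alpha+\mu=0$, so $\alpha=\mu=0$. Conversely,
$\lambda ab+\kappa$ satisfies~(i) with common value
$\lambda\binom n2+\kappa(n-1)$, because a tree with $n$ leaves separates each pair
once and has $n-1$ internal nodes.

For this $g$, the difference between the two sides of~(ii) is $\lambda(ad+bc)$ if
exactly one of $a,b,c,d$ is zero, and $\lambda(ad+bc)-\kappa$ if none is. The least
value of $ad+bc$ is $1$ in the first case and $2$ in the second. So~(ii) holds if
and only if $\lambda>0$ and $\kappa<2\lambda$.
\end{proof}

In particular, $g(a,b)=ab-2$ satisfies (i) and~(ii) although $g(1,1)<0$. The
estimate~(27) in~\cite{AT} uses $g\geq0$, which is stated there to follow
from~(ii). This example shows that it does not follow. The statement of
Theorem~\ref{theo:main} is unaffected, as the proof above never uses the sign
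of~$g$.

\section{Concluding Remarks}\label{sec:conclusion}

Formula~\eqref{eq:formula} separates the roles of the two conditions of Ando and
Tsukuba. Condition~(i) makes the cost within the threshold blocks independent of
the tree. Condition~(ii) makes the remaining cost positive for every tree that is
not generating. The formula also gives the exact amount by which such a tree
misses the optimum.

The argument requires the threshold relations of $M$ to be transitive. It
therefore does not address the question, raised in~\cite{AT}, of how hard it is to
minimize a max-type function on an arbitrary similarity matrix.

\appendix
\section{Condensed Proofs for Sum-Type Objective Functions}

Here $\Gamma$ is of sum type: in~\eqref{eq:Gamma}, $K(v)$ is replaced by
$M(L_{v_+},L_{v_-})$, where $M(Y,Z)=\sum_{y\in Y,\,z\in Z}M(y,z)$. The two proofs
below shorten arguments from~\cite{AT,CC,Dasgupta}.

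Like~\cite{AT}, we use \cite[Theorem~3.4]{CKMM}: for symmetric $g$, a sum-type
function is admissible for every $X$ if and only if it satisfies condition~(i) of
Theorem~\ref{theo:main} and $g(a+1,b)>g(a,b)$ for all $a,b\in\natu$. The first
statement is \cite[Propositions~2.3 and~2.4, Theorem~2.5]{AT}, again with the
constant term restored.

\begin{proposition}
For a symmetric polynomial $g$ of degree at most three, condition~{\rm(i)} holds
if and only if
\begin{align}\label{eq:cubic}
g(a,b)=\lambda((a+b)^3-(a+b)ab)+\mu(2(a+b)^2-ab)+\nu(a+b)+\kappa
\end{align}
for some real $\lambda,\mu,\nu,\kappa$. The conditions $\lambda,\mu\geq0$ and
$15\lambda+9\mu+\nu>0$ are then sufficient for admissibility for every $X$, and
they are necessary when $\lambda=0$.
\end{proposition}

\begin{proof}
Under uniform similarity, a split into sizes $a$ and $b$ costs $ab\,g(a,b)$. After
multiplication by $ab$, the four terms of~\eqref{eq:cubic} are constant multiples
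of $(a+b)^k-a^k-b^k$ for $k=5,4,3,2$. As in \cite[Theorem~3]{Dasgupta}, this
expression telescopes over any tree to $|X|^k-|X|$, so~(i) holds. A general $g$ is
the sum of~\eqref{eq:cubic} and $\rho(a+b)ab+\sigma ab$. Under~(i), the function
$ab\,g(a,b)$ satisfies the equations~\eqref{eq:small}, which become
$9\rho+2\sigma=6\rho+\sigma=0$. Hence $\rho=\sigma=0$. Finally,
\[
g(a+1,b)-g(a,b)=\lambda(3a^2+4ab+2b^2+3a+2b+1)+\mu(4a+3b+2)+\nu.
\]
This has minimum $15\lambda+9\mu+\nu$ if $\lambda,\mu\geq0$, and it is unbounded
below if $\lambda=0>\mu$.
\end{proof}

The \emph{recursive sparsest cut algorithm} starts from $X$ and splits each
cluster $Y$ with $|Y|\geq2$ by a cut $\{Z,Y\setminus Z\}$ whose density
$M(Z,Y\setminus Z)/(|Z||Y\setminus Z|)$ is at most $\phi$ times the minimum. We use
the charging argument of Charikar and Chatziafratis~\cite{CC}, but charge pairs
directly instead of passing through levels.

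\begin{proposition}\label{prop:RSC}
If $c(a+b)^p\leq g(a,b)\leq C(a+b)^p$ on $\natu\times\natu$, where $p\geq1$ and
$c>0$, then this algorithm has approximation ratio at most $2^{p+2}(C/c)\phi$.
\end{proposition}

\begin{proof}
Fix an optimal tree $T^*$, and let $\ell_{xy}$ be the size of its smallest cluster
containing $x$ and $y$. Suppose that the algorithm splits a cluster $Y$ of size
$r$, with smaller side of size $s(Y)$. Let $W(Y)$ be the total similarity of the
pairs $\{x,y\}\subseteq Y$ with $\ell_{xy}>r/2$. The maximal clusters of $T^*$ of
size at most $r/2$ divide $Y$ into nonempty parts $Y_i$ with
\[
\sum_iM(Y_i,Y\setminus Y_i)=2W(Y),\qquad\sum_i|Y_i||Y\setminus Y_i|\geq r^2/2.
\]
So some cut of $Y$ has density at most $4W(Y)/r^2$, and the split chosen costs at
most $4C\phi\,s(Y)r^{p-1}W(Y)$.

A pair $\{x,y\}$ is counted in $W(Y)$ only for a chain of clusters $Y$, each of
size less than $2\ell_{xy}$. Passing from $Y$ to either child removes at least
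$s(Y)$ points, so the numbers $s(Y)$ along this chain sum to at most $2\ell_{xy}$.
The total cost is therefore at most
$4C\phi\sum_{\{x,y\}}M(x,y)(2\ell_{xy})^p$, while
$\Gamma(T^*)\geq c\sum_{\{x,y\}}M(x,y)\ell_{xy}^p$.
\end{proof}

The $\order(\phi)$ bound of \cite[Theorem~2.10]{AT} concerns~\eqref{eq:cubic} with
$\kappa=0$, $\lambda,\mu\geq0$ and $\lambda+2\mu+\nu>0$. Such a $g$ satisfies
$g(a,b)\geq(\lambda+2\mu+\nu)(a+b)>0$ on $\natu\times\natu$. Since
$ab\leq(a+b)^2/4$, its part of highest degree $p$ lies between two positive
multiples of $(a+b)^p$. Hence so does $g$, and Proposition~\ref{prop:RSC} applies.

\end{document}
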